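\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\di}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\KL}{\mathscr K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Bayes by Backprop is a Diffusion:\\ Infinite-Width Variational Training with Non-Vanishing Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

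\begin{abstract}
The known infinite-width limits of variational training for two-layer Bayesian neural networks divide the output by the width $N$, and their predictive variance is zero. We find the limit for the standard normalization $1/\sqrt N$, in which uncertainty survives. The Kullback--Leibler (KL) term has weight of order $1/N$, the learning rate is fixed, and training lasts of order $N$ steps. For a finite training set and a smooth bounded activation with a sign symmetry, we prove (i) a law of large numbers at rate $N^{-1/2}$, whose limit is a transport equation for exact gradients and an elliptic McKean--Vlasov diffusion for \emph{Bayes by Backprop}; (ii) a limit law for the predictions at every input, including their variability between runs; and (iii) convergence to the global maximum of the evidence lower bound, up to a Monte Carlo floor, under a one-neuron condition which does not involve the labels. The schemes are no longer equivalent. Under the same condition, ensembles trained with exact gradients collapse to one predictor. Ensembles trained by \emph{Bayes by Backprop} never collapse: after averaging of the iterates, they disagree at exactly those inputs where the Gaussian process posterior is uncertain.
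\end{abstract}

\section{Introduction}

Bayesian neural networks (BNN) are used because they attach an uncertainty to each prediction. Their posterior is intractable, and it is commonly replaced by a Gaussian distribution obtained by variational inference (VI). The evidence lower bound (ELBO) is then maximized by stochastic gradient descent (SGD), with the Gaussian integrals estimated from a few weight samples. This is \emph{Bayes by Backprop} \citep{blundell}. A basic question is which predictive distribution this algorithm returns when the network is wide.

Without a reweighting of the ELBO, the optimal variational posterior of a wide network with odd activation ignores the data \citep{coker}. \citet{huix} proposed to divide the KL term by the number $N$ of neurons. For this objective \citet{lln} proved a law of large numbers (LLN), with a common limit for three schemes: an idealized SGD with exact integrals, \emph{Bayes by Backprop}, and \emph{Minimal VI}. They named global convergence as a long-term goal, and asked what the analysis implies for calibration and for ensembles. Their network is an average of $N$ bounded neurons, so its predictive variance is $O(1/N)$. The limit is a deterministic predictor, and the predictive variance drops out of the limit objective.

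We keep their algorithms, their KL weight and their time scale, and divide the sum of the neurons by $\sqrt N$. This is the normalization under which the prior converges to a Gaussian process \citep{neal}. Each step now moves every neuron by order $N^{-1/2}$, so the $N$ steps cannot be controlled one at a time. Moreover, the residual on the training set changes by order one at each step and, with sampled weights, never settles. Our results are as follows.
\begin{itemize}
\item The variational parameters satisfy a LLN at rate $N^{-1/2}$ (Theorem~\ref{th.lln}). The part of the noise which is common to all neurons is cancelled by the feedback of the residual and leaves a drift. The rest makes each neuron diffuse. The learning rate $\eta$ and the number $B$ of weight samples therefore act at leading order.
\item We identify the limit law of the trained network at all inputs (Theorem~\ref{th.pred}). The variance reported by VI is of order one. The predictive mean is itself random: up to a fast oscillation, it is an explicit Gaussian process which interpolates the labels.
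\item Global maximization of the ELBO reduces to a problem for one neuron, in which the labels do not appear. When this problem has a single well, the optimality gap is $O(e^{-c\eta t}+\eta/B)$ (Theorem~\ref{th.opt}).
\item In long time, Monte Carlo noise keeps an ensemble diverse (Theorem~\ref{th.ens}). For \emph{Bayes by Backprop}, the variance of the Gaussian process above stays bounded below exactly at the inputs which the data do not determine. With exact gradients and a single well, it tends to zero everywhere.
\end{itemize}
Section~\ref{sec.setting} defines the model and the schemes. Sections~\ref{sec.lln}, \ref{sec.pred} and~\ref{sec.long} state the LLN, the predictive limit and the long-time results. Section~\ref{sec.min} shows that \emph{Minimal VI} leaves this regime in one step. The proofs of the theorems are in the appendices.

\paragraph{Related works.}
In the normalization $1/N$, the idealized SGD and \emph{Bayes by Backprop} also share their central limit theorem \citep{clt}. \citet{dropout} classify the limits of dropout in that normalization. In the normalization $1/\sqrt N$, \citet{zr} compute the maximizers of the ELBO for linear networks, and show that $1/N$ is the KL weight at which the predictive variance responds to the data. They do not study training. \citet{wenger} analyse variational training of overparameterized linear models without a KL term. To our knowledge, the limit of variational training of a nonlinear network in the present regime was not known.

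The neural tangent kernel (NTK) theory \citep{jacot,lee,he} describes networks whose neurons barely move. It corresponds to the initial instant of our limit. The slow drift of noisy SGD along a manifold of minimizers has been analysed in fixed dimension, for vanishing step size or noise, by \citet{blanc}, \citet{li} and \citet{shalova}, the last two by the method of \citet{katz}. Our noise-induced drift is the analogue of theirs, and our corrected test functions are a first-order version of Katzenberger's projection. Here the step size is fixed and the dimension diverges. \citet{zhang} prove that label noise drives linear networks out of the NTK regime. For Langevin dynamics with added isotropic noise, \citet{avidan} derive by path integrals a slow Gaussian evolution of the predictor with a two-time kernel. The process of Theorem~\ref{th.pred} has a similar structure, with their Ornstein--Uhlenbeck weights replaced by a nonlinear diffusion that the algorithm itself generates. We also use averaging by Poisson equations \citep{bmp} and the contraction underlying the randomized Kaczmarz method \citep{sv}.

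\section{Variational inference in the standard normalization: notations and SGD schemes}
\label{sec.setting}

\subsection{The network and its Evidence Lower Bound}

\textbf{Setting.} The training set is $(x_a,y_a)\in\mathsf X\times\R$, $1\le a\le n$, and $y=(y_a)_a$. For $\bw\in(\R^d)^N$ the network is
\[
f^N_{\bw}(x)=\frac1{\sqrt N}\sum_{i=1}^N s(w^i,x).
\]
Under the prior, the $w^i$ are independent with law $P_0=\mathcal N(0,\sigma_0^2I_d)$. Under the variational distribution $q_{\btheta}$, they are independent with laws $\mathcal N(m^i,g(\rho^i)^2I_d)$, where $\theta^i=(m^i,\rho^i)\in\R^{d+1}$ and $g(\rho)=\log(1+e^\rho)$. The KL divergence from one factor to $P_0$ is
\[
\KL(\theta)=\frac{|m|^2}{2\sigma_0^2}+\frac d2\Big(\frac{g(\rho)^2}{\sigma_0^2}-1-\log\frac{g(\rho)^2}{\sigma_0^2}\Big).
\]
Its derivatives of order two and higher are bounded. Put $\phi_x(\theta,z)=s(m+g(\rho)z,x)$ and, for $Z\sim\gamma=\mathcal N(0,I_d)$,
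\[
\Phi_x(\theta)=\E\,\phi_x(\theta,Z),\qquad v_{x,x'}(\theta)=\Cov\big(\phi_x(\theta,Z),\phi_{x'}(\theta,Z)\big),\qquad \Sigma_x(\theta)=\Cov\big(\nabla\phi_x(\theta,Z)\big).
\]
Gradients are taken in $\theta$. A subscript $a$ stands for $x_a$, and we write $v_a=v_{x_a,x_a}$ and $\Phi=(\Phi_a)_{a\le n}$. The predictive mean is $\bar f_{\btheta}(x)=N^{-1/2}\sum_i\Phi_x(\theta^i)$.

\medskip\noindent\textbf{Objective.} With the square loss and the KL weight $\lambda/N$, $\lambda>0$, the ELBO is
\begin{align}
\mathrm E^N_{\rm lbo}(\btheta)&=-\frac1{2n}\sum_a\int|f^N_{\bw}(x_a)-y_a|^2q_{\btheta}(\di\bw)-\frac\lambda N\sum_i\KL(\theta^i)\nonumber\\
&=-\frac1{2n}\sum_a|\bar f_{\btheta}(x_a)-y_a|^2-\frac1N\sum_iU(\theta^i),\label{eq.elbo}
\end{align}
where $U_a=\lambda\KL+v_a/2$ and $U=n^{-1}\sum_aU_a$. The fit, the predictive variance and the KL term are all of order one.

\subsection{The two SGD schemes}

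At step $k$ a training index $a_k$ is drawn, and one ascends the corresponding term of \eqref{eq.elbo} with a learning rate $\eta>0$ independent of $N$. We write $\bar f_k=\bar f_{\btheta_k}$.

\medskip\noindent\textbf{Idealized SGD.} The Gaussian integrals are computed exactly:
\begin{equation}\label{eq.ideal}
\theta^i_{k+1}=\theta^i_k-\frac\eta{\sqrt N}\big(\bar f_k(x_{a_k})-y_{a_k}\big)\nabla\Phi_{a_k}(\theta^i_k)-\frac\eta N\nabla U_{a_k}(\theta^i_k).
\end{equation}
\textbf{\emph{Bayes-by-Backprop} SGD.} They are estimated from $B$ samples of the weights:
\begin{equation}\label{eq.bbb}
\theta^i_{k+1}=\theta^i_k-\frac\eta{B\sqrt N}\sum_{\ell=1}^B\Big(\frac1{\sqrt N}\sum_{j=1}^N\phi_{a_k}(\theta^j_k,Z^{j,\ell}_k)-y_{a_k}\Big)\nabla\phi_{a_k}(\theta^i_k,Z^{i,\ell}_k)-\frac{\eta\lambda}N\nabla\KL(\theta^i_k).
\end{equation}
We refer to \eqref{eq.ideal} as the case $B=\infty$, with $1/B=0$ in all the limit formulas.

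\section{Law of large numbers for the idealized and \emph{Bayes-by-Backprop} SGD}
\label{sec.lln}

\textbf{Assumptions and notations.}
\begin{enumerate}
\item[\textbf{A1.}] For each $x$, the function $s(\cdot,x)$ is smooth, and bounded together with all its derivatives. There is an orthogonal involution $S$ of $\R^d$ such that $s(Sw,x)=-s(w,x)$ for all $w,x$.
\item[\textbf{A2.}] The functions $s(\cdot,x_a)$, $a\le n$, are linearly independent, and there is no direction of $\R^d$ along which they are all constant.
\item[\textbf{A3.}] The variables $\theta^i_0\sim\mu_0$, $a_k$ uniform on $\{1,\dots,n\}$ and $Z^{i,\ell}_k\sim\gamma$ are all independent. The law $\mu_0$ has a density and compact support, and is invariant under $S(m,\rho):=(Sm,\rho)$.
\item[\textbf{A4.}] $\eta\kappa<2$, where $\kappa=\max_a\sup_\theta|\nabla\Phi_a(\theta)|^2$.
\end{enumerate}
For $s(w,x)=\tanh(w\cdot x)$, \textbf{A1} holds with $S=-I_d$, and \textbf{A2} holds when the inputs are nonzero, distinct up to sign, and span $\R^d$ \citep{sussmann}. Assumption \textbf{A1} also covers trained output weights, $s(w,x)=h_1(w_1)h_2(w'\cdot x)$ with $h_1,h_2\in\mathcal C^\infty_b$ and $h_1$ odd. Assumption \textbf{A4} is the usual stability condition for least-squares SGD.

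A function of $\theta$ is called odd or even according to its behavior under $S$. Thus $\Phi_x$ is odd and $U_a$ is even. Let $\mathscr C$ be the space of smooth functions on $\R^{d+1}$ which have polynomial growth together with all their derivatives. We write $\la\psi,\mu\ra=\int\psi\,\di\mu$, $\|\cdot\|_p$ for the $L^p(\PP)$ norm, and $\one_a$ for the $a$-th basis vector of $\R^n$. The empirical distributions and the residual are
\[
\nu_k=\frac1N\sum_i\delta_{\theta^i_k},\qquad\mu^N_t=\nu_{\lfloor Nt\rfloor},\qquad e_k=\big(\bar f_k(x_a)-y_a\big)_{a\le n}\in\R^n.
\]

\noindent\textbf{The limit equation.} For a probability measure $\mu$, let
\[
K[\mu]_{ab}=\la\nabla\Phi_a\cdot\nabla\Phi_b,\mu\ra,\qquad V[\mu]_a=\la v_a,\mu\ra .
\]
While $\nu_k$ stays near $\mu$, the residual behaves like the Markov chain
\begin{equation}\label{eq.chain}
e'=e-\eta\big(e(a)+\sqrt{V_a/B}\,\xi\big)K\one_a,\qquad a\text{ uniform},\quad\xi\sim\mathcal N(0,1).
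\end{equation}
If $K$ is invertible, this chain has a unique invariant law (Lemma~\ref{le.frozen}). The law is centered, and its covariance $Q=Q[\mu]$ is the unique solution of the linear equation
\begin{equation}\label{eq.Q}
KQ+QK=\eta KRK,\qquad R=\diag\big(Q_{aa}+V_a/B\big).
\end{equation}
Define
\begin{gather}
L[\mu]\psi=-\eta\nabla U\cdot\nabla\psi-\frac\eta n\sum_{a,b}(QK^{-1})_{ab}\,\nabla\psi\cdot\nabla^2\Phi_a\nabla\Phi_b+\frac12\Gamma[\mu]:\nabla^2\psi,\label{eq.L}\\
\Gamma[\mu](\theta)=\frac{\eta^2}{nB}\sum_a(Q_{aa}+V_a)\,\Sigma_a(\theta).\nonumber
\end{gather}
The limit equation is
\begin{equation}\label{eq.limit}
\la\psi,\bar\mu_t\ra-\la\psi,\mu_0\ra=\int_0^t\la L[\bar\mu_r]\psi,\bar\mu_r\ra\,\di r,\qquad\psi\in\mathscr C,\ t\ge0.
\end{equation}
A solution is a weakly continuous curve of probability measures, with locally bounded moments of all orders, along which $K$ is invertible and \eqref{eq.limit} holds.

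\begin{proposition}\label{pr.wp}
Under {\rm\textbf{A1}--\textbf{A4}}, equation \eqref{eq.limit} has a unique solution on $\R_+$. Each $\bar\mu_t$ has a density and is $S$-invariant. It is the law at time $t$ of a diffusion $(\bar\theta_t)$ with generator $L_t:=L[\bar\mu_t]$. If $B<\infty$, the matrix $\Gamma[\bar\mu_t](\theta)$ is positive definite for all $t$ and $\theta$.
\end{proposition}

We write $\bar K_t,\bar V_t,\bar Q_t,\bar\Gamma_t$ for the values of $K,V,Q,\Gamma$ at $\bar\mu_t$.

\begin{theorem}\label{th.lln}
Assume {\rm\textbf{A1}--\textbf{A4}} and let $1\le B\le\infty$. For all $T>0$, $p\ge1$ and $\psi\in\mathscr C$ there is $C$ such that, for all $N$,
\[
\sup_{t\le T}\big\|\la\psi,\mu^N_t\ra-\la\psi,\bar\mu_t\ra\big\|_p\le\frac C{\sqrt N},\qquad\max_{k\le NT}\|e_k\|_p\le C.
\]
In particular $\la\psi,\mu^N_t\ra\to\la\psi,\bar\mu_t\ra$ in probability, uniformly on $[0,T]$.
\end{theorem}

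For $B=\infty$ we have $Q=0$ and $\Gamma=0$, and each neuron follows the gradient flow of $U$. The support of $\bar\mu_t$ is then compact. For $B<\infty$ the diffusion is elliptic, and $\bar\mu_t$ has full support for $t>0$. In both cases the neurons move by order one, and $\bar\mu_t$ depends on the training inputs but not on the labels.

Appendix~\ref{app.lln} contains the proof. We subtract from each observable a linear function of the residual, chosen so that its increments of order $N^{-1/2}$ cancel exactly. The resulting pre-limit equation \eqref{eq.pre} has coefficients which are polynomials in the residual and in the sampling noise. These are averaged, and the estimate is closed by duality with the backward equation of $L_t$. No compactness argument is needed.

\section{The limit of the predictive distribution}
\label{sec.pred}

The LLN gives the predictive covariance under $q_{\btheta}$. It does not give the predictive mean, since $\bar f_k(x)=\sqrt N\la\Phi_x,\nu_k\ra$ is a fluctuation around $\la\Phi_x,\bar\mu_t\ra=0$. Put
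\[
X_a\psi=\nabla\Phi_a\cdot\nabla\psi,\qquad\beta[\mu](\psi)=K[\mu]^{-1}\big(\la X_a\psi,\mu\ra\big)_a,\qquad\Pi_t\psi=\psi-\beta[\bar\mu_t](\psi)\cdot\Phi.
\]
The map $\Pi_t$ removes from $\nabla\psi$ its orthogonal projection in $L^2(\bar\mu_t)$ on the $\nabla\Phi_a$. For $t\ge0$ and $x\in\mathsf X$, let $(\psi_r)_{r\le t}$ solve the linear backward equation
\begin{equation}\label{eq.back}
\partial_r\psi_r+L_r\Pi_r\psi_r=0,\qquad\psi_t=\Phi_x,
\end{equation}
and set $\chi_r=\Pi_r\psi_r$ and $\omega_r=\beta[\bar\mu_r](\psi_r)\in\R^n$. Let $F$ be the centered Gaussian process with covariance $\E[F_r(x)F_{r'}(x')]=\E[\Phi_x(\bar\theta_r)\Phi_{x'}(\bar\theta_{r'})]$, and $\mathbf F_r=(F_r(x_a))_a$. Define
\begin{equation}\label{eq.G}
G_t(x)=F_t(x)+\omega_t\cdot(y-\mathbf F_t)-\int_0^t\dot\omega_r\cdot(y-\mathbf F_r)\,\di r.
\end{equation}

\begin{theorem}\label{th.pred}
Assume {\rm\textbf{A1}--\textbf{A4}}. Let $1\le B\le\infty$, $t>0$ and $l=\lfloor Nt\rfloor$, and draw $\bw$ from $q_{\btheta_l}$. Jointly over any finite set of inputs, as $N\to\infty$,
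\[
\big(\bar f_l(x),\ f^N_{\bw}(x)-\bar f_l(x)\big)\ \xrightarrow{\mathscr D}\ \big(G_t(x)+\beta[\bar\mu_t](\Phi_x)\cdot\mathsf e_t,\ \mathsf W_t(x)\big).
\]
Here $G_t$, $\mathsf e_t$ and $\mathsf W_t$ are independent, $\mathsf e_t$ has the invariant law of \eqref{eq.chain} at $\bar\mu_t$, and $\mathsf W_t$ is a centered Gaussian process with covariance $\la v_{x,x'},\bar\mu_t\ra$. Moreover
\begin{equation}\label{eq.var}
\E\,G_t(x)=\omega_0\cdot y,\qquad\Var G_t(x)=\la\chi_0^2,\mu_0\ra+\int_0^t\la\nabla\chi_r\cdot\bar\Gamma_r\nabla\chi_r,\bar\mu_r\ra\,\di r.
\end{equation}
If $J\to\infty$ and $J/N\to0$, the averaged predictor $J^{-1}\sum_{k=l-J}^{l-1}\bar f_k$ converges in the same sense to $G_t$.
\end{theorem}

The uncertainty reported by one run is that of $\mathsf W_t$. The term $\mathsf e_t$ oscillates from step to step, and is zero for $B=\infty$. The law of $G_t$ describes an ensemble of independent runs, and none of its variance is included in the reported uncertainty. The two terms of \eqref{eq.var} are the contributions of the initialization and of the Monte Carlo noise.

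At a training input, $\psi_r=\Phi_a$ for all $r$, so $G_t(x_a)=y_a$. The data are thus fitted for every $\lambda$. At $t=0$, \eqref{eq.G} is the NTK formula of \citet{lee} for the smoothed neurons $\Phi_x$. The proof is in Appendix~\ref{app.pred}. It requires the pre-limit equation to one more order than the LLN. The additional terms are odd in the fast variables and average to zero.

\section{Long-time behavior}
\label{sec.long}

In this section $t\to\infty$ after $N\to\infty$. Some statements use a single-well condition.
\begin{enumerate}
\item[\textbf{A5.}] $U$ has only one critical point $\theta_*$, and $\nabla^2U(\theta_*)$ is positive definite.
\end{enumerate}
In the coordinates $(m,\sigma)$, $\sigma=g(\rho)$, the Hessian of $\KL$ is at least $\sigma_0^{-2}I$ and those of the $v_a$ are bounded. So \textbf{A5} holds whenever $\lambda>\frac12\sigma_0^2\max_a\sup\|\nabla^2_{m,\sigma}v_a\|$, a threshold which does not involve the labels.

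\begin{theorem}\label{th.opt}
Under {\rm\textbf{A1}--\textbf{A4}}, for every $t>0$,
\[
\mathrm{gap}(t):=\lim_{N\to\infty}\Big(\sup_{\btheta}\mathrm E^N_{\rm lbo}(\btheta)-\E\big[\mathrm E^N_{\rm lbo}(\btheta_{\lfloor Nt\rfloor})\big]\Big)=\frac{\tr\bar Q_t}{2n}+\la U,\bar\mu_t\ra-\min U,
\]
and $\mathrm{gap}(t)\ge\frac\eta{4nB}\sum_a(\bar K_t)_{aa}(\bar V_t)_a$. Under {\rm\textbf{A5}} there are $c,C>0$, independent of $y$, $\eta$ and $B$, such that if $\eta\le1/\kappa$ and $\eta/B\le c$, then
\[
\mathrm{gap}(t)\le C\big(e^{-c\eta t}+\eta/B\big)\qquad\text{for all }t>0.
\]
\end{theorem}

Exact gradients are thus the better optimizer. For ensembles the comparison is reversed. The prior network converges to a centered Gaussian process with covariance $\la s(\cdot,x)s(\cdot,x'),P_0\ra$. After conditioning on its values at the training inputs, its variance at $x$ is the squared distance in $L^2(P_0)$ from $s(\cdot,x)$ to the span of the $s(\cdot,x_a)$. We call $x$ \emph{determined} if this variance is zero. For $\tanh(w\cdot x)$, the determined inputs are $0$ and the $\pm x_a$.

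\begin{theorem}\label{th.ens}
Assume {\rm\textbf{A1}--\textbf{A4}}. If $x$ is determined, then $\Var G_t(x)=0$ for all $t$.
\begin{enumerate}
\item Let $B<\infty$, with any $\lambda>0$. The smallest eigenvalue of $\bar K_t$ is bounded away from zero on $\R_+$, and
\[
\liminf_{t\to\infty}\Var G_t(x)>0\qquad\text{for every $x$ which is not determined.}
\]
\item Let $B=\infty$. Assume {\rm\textbf{A5}}, and that $\mu_0$ satisfies a Poincar\'e inequality (for instance, it is uniform on a ball). Then $\bar\mu_t\to\delta_{\theta_*}$, and $\Var G_t(x)\to0$ exponentially fast for every $x$.
\end{enumerate}
\end{theorem}

The reported variance $\la v_{x,x},\bar\mu_t\ra$ does not have this zero set: at the training inputs it stays bounded away from zero. Theorems~\ref{th.opt} and~\ref{th.ens} are proved in Appendix~\ref{app.long}.

\section{The \emph{Minimal-VI} SGD in the standard normalization}
\label{sec.min}

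\emph{Minimal VI} \citep{lln} is \eqref{eq.bbb} with $B=1$, in which all neurons share one sample $Z^1_k$ in the residual and an independent sample $Z^2_k$ in the gradient. Put $h_a(z)=\la\phi_a(\cdot,z),\mu_0\ra$. For $\tanh(w\cdot x)$ this function is strictly increasing in $z\cdot x_a$.

\begin{proposition}
Assume {\rm\textbf{A1}--\textbf{A3}} and $h_a\not\equiv0$. For \emph{Minimal VI} with any $\eta>0$, there is $c>0$ such that $\liminf_N\PP(|\bar f_1(x_a)|\ge c\sqrt N)>0$.
\end{proposition}

\begin{proof}
On $\{a_0=a\}$, the classical LLN shows that $N^{-1/2}\bar f_1(x_a)$ converges to
\[
\int\Phi_a\big(\theta-\eta h_a(Z^1_0)\nabla\phi_a(\theta,Z^2_0)\big)\mu_0(\di\theta).
\]
The expectation of this limit over $Z^2_0$ is $-\eta K[\mu_0]_{aa}h_a(Z^1_0)+O(h_a(Z^1_0)^2)$, and $K[\mu_0]_{aa}>0$ (Section~\ref{sec.wp}). Since $h_a$ is continuous and $h_a(0)=0$, the variable $h_a(Z^1_0)$ takes arbitrarily small nonzero values with positive probability. Hence the limit is not almost surely zero.
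\end{proof}

\section{Conclusion}

In the normalization which retains predictive uncertainty, the three schemes of \citet{lln} behave in three different ways. The idealized SGD is a gradient flow, \emph{Bayes by Backprop} is a diffusion, and \emph{Minimal VI} can produce predictions of order $\sqrt N$ after one step. Monte Carlo noise lowers the ELBO that is reached, and it sustains the disagreement between runs away from the data.

Unlike \citet{lln}, we require a finite training set and a sign symmetry. For a continuous data distribution the kernel has arbitrarily small eigenvalues, and the residual is no longer uniformly fast. This case and that of unbounded activations remain open. We also do not claim that $G_t$ converges to the Bayesian posterior. Theorem~\ref{th.ens} compares the zero sets of the two variances, and a quantitative comparison based on \eqref{eq.var} would be of interest.

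\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Avidan et~al.(2023)]{avidan} Y.~Avidan, Q.~Li, H.~Sompolinsky. Connecting NTK and NNGP: a unified theoretical framework for wide neural network learning dynamics. arXiv:2309.04522, 2023.
\bibitem[Benveniste et~al.(1990)]{bmp} A.~Benveniste, M.~M\'etivier, P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Blanc et~al.(2020)]{blanc} G.~Blanc, N.~Gupta, G.~Valiant, P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem[Blundell et~al.(2015)]{blundell} C.~Blundell, J.~Cornebise, K.~Kavukcuoglu, D.~Wierstra. Weight uncertainty in neural networks. \emph{ICML}, 2015.
\bibitem[Chizat et~al.(2025)]{dropout} L.~Chizat, P.~Marion, Y.~Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.
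\bibitem[Coker et~al.(2022)]{coker} B.~Coker, W.~Bruinsma, D.~Burt, W.~Pan, F.~Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. \emph{AISTATS}, 2022.
\bibitem[Descours et~al.(2023)]{lln} A.~Descours, T.~Huix, A.~Guillin, M.~Michel, \'E.~Moulines, B.~Nectoux. Law of large numbers for Bayesian two-layer neural network trained with variational inference. \emph{COLT}, 2023.
\bibitem[Descours et~al.(2024)]{clt} A.~Descours, T.~Huix, A.~Guillin, M.~Michel, \'E.~Moulines, B.~Nectoux. Central limit theorem for Bayesian neural network trained with variational inference. arXiv:2406.09048, 2024.
\bibitem[Hall and Heyde(1980)]{hh} P.~Hall, C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[He et~al.(2020)]{he} B.~He, B.~Lakshminarayanan, Y.~W.~Teh. Bayesian deep ensembles via the neural tangent kernel. \emph{NeurIPS}, 2020.
\bibitem[Huix et~al.(2022)]{huix} T.~Huix, S.~Majewski, A.~Durmus, \'E.~Moulines, A.~Korba. Variational inference of overparameterized Bayesian neural networks: a theoretical and empirical study. arXiv:2207.03859, 2022.
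\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Katzenberger(1991)]{katz} G.~S.~Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem[Kunita(1990)]{kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem[Lee et~al.(2019)]{lee} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem[Li et~al.(2022)]{li} Z.~Li, T.~Wang, S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Neal(1996)]{neal} R.~M.~Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
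\bibitem[Shalova et~al.(2024)]{shalova} A.~Shalova, A.~Schlichting, M.~Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
\bibitem[Strohmer and Vershynin(2009)]{sv} T.~Strohmer, R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem[Sussmann(1992)]{sussmann} H.~J.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 1992.
\bibitem[Wenger et~al.(2025)]{wenger} J.~Wenger, B.~Coker, J.~Marusic, J.~P.~Cunningham. Variational deep learning via implicit regularization. arXiv:2505.20235, 2025.
\bibitem[Zhang and Randrianarisoa(2026)]{zr} I.~Zhang, T.~Randrianarisoa. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.
\bibitem[Zhang et~al.(2026)]{zhang} T.~Zhang, Z.~Zhou, M.~Wang, A.~Han, W.~Huang, T.~Suzuki, J.~Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.
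\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{pr.wp}}

\subsection{The frozen residual}

For $K$ positive definite, put $|e|_K^2=e\cdot K^{-1}e$, $H_a=I-\eta K\one_a\one_a^{\top}$ and $T_j=n^{-1}\sum_aH_a^{\otimes j}$.

\begin{lemma}\label{le.frozen}
Let $K$ be positive definite with $\eta K_{aa}<2$ for all $a$, and let $V\in(0,\infty)^n$.
\begin{enumerate}
\item For each $p\ge1$ there is $\varrho<1$, locally uniform in $K$, such that $n^{-1}\sum_a|H_ae|_K^p\le\varrho^p|e|_K^p$.
\item $I-T_j$ is invertible for all $j\ge1$.
\item The chain \eqref{eq.chain} has a unique invariant law. It is centered, and its covariance is the unique solution $Q$ of \eqref{eq.Q}. This solution is smooth in $(K,V)$, and
\begin{equation}\label{eq.Qb}
2\tr Q=\eta\sum_aK_{aa}(Q_{aa}+V_a/B),\qquad\|QK^{-1}\|_{\rm HS}\le\eta\|R\|_{\rm HS}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
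Item 1 follows from $|H_ae|_K^2=|e|_K^2-\eta(2-\eta K_{aa})e(a)^2$. For the norm $|\cdot|_K$, the map $H_a$ is self-adjoint. It is the identity on the hyperplane $\{e(a)=0\}$ and its other eigenvalue is $1-\eta K_{aa}\in(-1,1)$. So $H_a^{\otimes j}$ strictly shortens every tensor outside $\{e(a)=0\}^{\otimes j}$. These subspaces have trivial intersection, hence $\|T_j\|<1$, which gives Item 2.

By Item 1, two copies of \eqref{eq.chain} driven by the same variables approach each other geometrically in $L^2$. This gives a unique invariant law, with finite variance. It is centered by Item 2, and its covariance solves
\begin{equation}\label{eq.Q2}
Q=T_2Q+\frac{\eta^2}{nB}K\diag(V)K.
\end{equation}
Expanding $T_2Q=n^{-1}\sum_aH_aQH_a^\top$ shows that \eqref{eq.Q2} is \eqref{eq.Q}. Uniqueness and smoothness follow from Item 2. Multiplying \eqref{eq.Q} by $K^{-1}$ and taking the trace gives the first part of \eqref{eq.Qb}. In an orthonormal eigenbasis of $K$, with eigenvalues $k_i$, we have $(QK^{-1})_{ij}=\eta R_{ij}k_i/(k_i+k_j)$, which gives the second.
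\end{proof}

Since $K[\mu]_{aa}\le\kappa$ and the $v_a$ are bounded, \eqref{eq.Qb} yields
\begin{equation}\label{eq.unif}
\|Q\|+\|QK^{-1}\|\le C\eta/B,\qquad\sup_\theta\|\Gamma(\theta)\|\le C\eta^2/B,
\end{equation}
for every $\mu$ with $K[\mu]$ invertible. The constant does not depend on the smallest eigenvalue of $K[\mu]$, and it is uniform in $\eta\le1/\kappa$.

\subsection{The linear equation}

Replace $QK^{-1}$ and $Q_{aa}+V_a$ in \eqref{eq.L} by bounded measurable functions of time, the latter nonnegative and denoted $\pi_a(t)$. The resulting operator $L_t$ generates a stochastic differential equation with martingale part
\[
\eta\sum_a\sqrt{\pi_a(t)/(nB)}\int\big(\nabla\phi_a(\theta_t,z)-\nabla\Phi_a(\theta_t)\big)\,\mathscr W_a(\di t,\di z),
\]
where the $\mathscr W_a$ are independent white noises with intensity $\di t\,\gamma(\di z)$. The drift has linear growth and bounded derivatives of all positive orders. The two-point covariance of the noise is bounded with all its derivatives. Such an equation generates a flow of smooth diffeomorphisms, whose spatial derivatives have moments bounded uniformly in the starting point \citep[Sections 4.5--4.6]{kunita}. Let $P_{r,t}$ be its transition operators. We use the following consequences.
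\begin{enumerate}
\item[(F1)] If the initial law has a density, so do all the marginals.
\item[(F2)] If $\psi$ and its derivatives up to order $j$ are bounded by $(1+|\theta|)^q$, those of $P_{r,t}\psi$ are bounded by $C(1+|\theta|)^q$. Here $C$ depends only on $j$, $q$, and bounds on $t-r$ and on the coefficients.
\item[(F3)] If the coefficients are continuous in time, then $\partial_rP_{r,t}\psi=-L_rP_{r,t}\psi$. So if $(\mu'_r)$ solves the linear equation of another such operator $L'$,
\begin{equation}\label{eq.dual}
\la\psi,\mu'_t\ra-\la P_{0,t}\psi,\mu'_0\ra=\int_0^t\la(L'_r-L_r)P_{r,t}\psi,\mu'_r\ra\,\di r.
\end{equation}
\end{enumerate}
Finally, $\phi_x(S\theta,Sz)=-\phi_x(\theta,z)$. Hence $L_t$, and therefore $P_{r,t}$, commutes with $\psi\mapsto\psi\circ S$.

\subsection{Existence, uniqueness and ellipticity}\label{sec.wp}

Each $\Phi_x$ is real analytic, being a Gaussian convolution of a bounded function, and $\Phi_x(m,\rho)\to s(m,x)$ as $\rho\to-\infty$. By \textbf{A2}, a nontrivial combination of the $\Phi_a$ is a nonzero odd analytic function. Its gradient thus vanishes only on a Lebesgue null set. So $K[\mu]$ is invertible whenever $\mu$ has a density. Also $v_a>0$ everywhere, as $s(\cdot,x_a)$ is not constant.

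To a continuous path $(K_t,V_t)$ near $(K[\mu_0],V[\mu_0])$, associate the marginals $\mu_t$ of the linear equation and then the path $(K[\mu_t],V[\mu_t])$. By Lemma~\ref{le.frozen}, \eqref{eq.dual} and (F2) with $q=0$, this map is a contraction on a short time interval. This gives local existence. By \eqref{eq.dual} with $L'=L$, every solution of \eqref{eq.limit} is the flow of marginals for its own coefficients, which gives uniqueness. If the maximal interval were $[0,T_*)$ with $T_*<\infty$, then by \eqref{eq.unif} the diffusion would extend to time $T_*$. Its law at $T_*$ would have a density by (F1), so $K$ would be invertible there and the solution could be continued. Hence $T_*=\infty$. Invariance under $S$ is inherited from $\mu_0$.

Let $B<\infty$, and suppose that $(p,q)\in\R^d\times\R$ is in the kernel of every $\Sigma_a(\theta)$. Then
\[
z\mapsto\nabla_ws(m+g(\rho)z,x_a)\cdot(p+qg'(\rho)z)
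\]
is constant for each $a$. If $q\ne0$, the constant is zero, since the second factor vanishes at one point. Then $s(\cdot,x_a)$ is constant on the rays issued from one point, hence constant, which is impossible. So $q=0$, and $p\cdot\nabla_ws(\cdot,x_a)$ is constant. It is zero because $s$ is bounded, and $p=0$ by \textbf{A2}. As all $V_a$ are positive, $\Gamma$ is positive definite.\qed

\section{Proof of Theorem~\ref{th.lln}}\label{app.lln}

Put $\eps=N^{-1/2}$. Let $\mathcal F_k$ be generated by the initial data and the variables of the steps before $k$, and let $\Delta$ denote the increment from $k$ to $k+1$. We write $K_k,V_k,\beta_k$ for the values at $\nu_k$. At step $k$, with $a=a_k$, set
\begin{gather*}
\xi^\ell=\eps\sum_i\big(\phi_a(\theta^i_k,Z^{i,\ell}_k)-\Phi_a(\theta^i_k)\big),\qquad u^\ell=e_k(a)+\xi^\ell,\qquad u=\frac1B\sum_\ell u^\ell=e_k(a)+\bar\xi,\\
\zeta^{i\ell}=\nabla\phi_a(\theta^i_k,Z^{i,\ell}_k)-\nabla\Phi_a(\theta^i_k),\qquad\Xi^\ell(\psi)=\eps\sum_i\nabla\psi(\theta^i_k)\cdot\zeta^{i\ell}.
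\end{gather*}
Then \eqref{eq.bbb} reads
\begin{equation}\label{eq.step}
\Delta\theta^i_k=-\eta\eps u\nabla\Phi_a(\theta^i_k)-\frac{\eta\eps}B\sum_\ell u^\ell\zeta^{i\ell}-\eta\lambda\eps^2\nabla\KL(\theta^i_k),\qquad\E[u^\ell\zeta^{i\ell}\,|\,\mathcal F_k,a_k]=\frac\eps2\nabla v_a(\theta^i_k).
\end{equation}
For $B=\infty$ we have $\bar\xi=0$, and the middle term is replaced by $-\eta\eps^2\nabla v_a/2$. All that follows then holds with the terms containing $\xi^\ell$, $\Xi^\ell$ or $\Sigma_a$ deleted, and with $M_k=0$ below.

\subsection{Localization and moment bounds}

Let $(D_j)$ be the finite list of operators
\[
\nabla U_a\cdot\nabla,\qquad\nabla\Phi_a^{\otimes2}:\nabla^2,\qquad\Sigma_a:\nabla^2,\qquad X_aX_b\qquad(a,b\le n).
\]
They preserve parity. Those of the last three kinds have bounded coefficients. Let $\mathscr G$ be the finite set of functions $\nabla\Phi_a\cdot\nabla\Phi_b$, $v_a$, $D_j\Phi_a$ and $|\theta|^2$. Define
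\[
d_k=\max_{\psi\in\mathscr G}|\la\psi,\nu_k-\bar\mu_{k/N}\ra|,\qquad\tau=\min\{k:\ d_k>\delta\text{ or }|e_k|>\eps^{-1/2}\}.
\]
We choose $\delta>0$ so that Lemma~\ref{le.frozen} applies on the closed entrywise $2\delta$-neighborhood of $\{(\bar K_t,\bar V_t):t\le T\}$. Smooth functions of $(K,V)$, such as $K^{-1}$, are modified outside this neighborhood so as to be smooth with compact support.

We write $A_k=O(\eps^j)$ if, for every $p$, $\max_{k\le NT}\|A_k\one_{k<\tau}\|_p\le C_p\eps^j$. By H\"older's inequality these estimates can be multiplied, and they pass to conditional expectations given $\mathcal F_k$. Estimates involving $\psi\in\mathscr C$ depend on $\psi$ only through growth bounds on finitely many of its derivatives.

\begin{lemma}\label{le.mom}
We have $e_k,e_{k+1}=O(1)$ and, uniformly in $i$, $\theta^i_k=O(1)$ and $\Delta\theta^i_k=O(\eps)$. Moreover
\begin{equation}\label{eq.e}
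e_{k+1}=e_k-\eta uK_k\one_a+O(\eps)=H_ae_k-\eta\bar\xi K_k\one_a+O(\eps),
\end{equation}
where $H_a$ is computed with $K_k$.
\end{lemma}

\begin{proof}
In this proof $O_k(1)$ denotes a variable whose conditional moments given $\mathcal F_k$ are bounded by constants on $\{k<\tau\}$. The variables $\xi^\ell$ and $\Xi^\ell(\Phi_b)$ are $O_k(1)$, being normalized sums of independent centered terms bounded by $C(1+|Z^{i,\ell}_k|)$. On $\{k<\tau\}$ the second moment of $\nu_k$ is bounded. Taylor's formula for $e_k=\eps^{-1}\la\Phi,\nu_k\ra-y$ and for $K_k$ therefore gives
\begin{equation}\label{eq.crude}
\Delta e_k=-\eta uK_k\one_a+\eps(1+|e_k|)^2O_k(1),\qquad\Delta K_k=\eps(1+|e_k|)O_k(1).
\end{equation}
Before $\tau$ we have $\eps(1+|e_k|)^2\le4$. Hence $e_{k+1}=H_ae_k+O_k(1)$ and $|e_{k+1}||\Delta K_k|=O_k(1)$. On $\{k+1<\tau\}$ it follows that $|e_{k+1}|_{K_{k+1}}\le|H_ae_k|_{K_k}+O_k(1)$. By Lemma~\ref{le.frozen},
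\[
\big\||e_{k+1}|_{K_{k+1}}\one_{k+1<\tau}\big\|_p\le\varrho\,\big\||e_k|_{K_k}\one_{k<\tau}\big\|_p+C.
\]
Since $\la\Phi,\mu_0\ra=0$, we have $\|e_0\|_p\le C$. Thus $e_k=O(1)$, and \eqref{eq.crude} gives \eqref{eq.e}, $e_{k+1}=O(1)$ and $\Delta K_k=O(\eps)$.

By \eqref{eq.step}, $|\Delta\theta^i_k|\le O(\eps)+C\eps^2|\theta^i_k|$. Gronwall's lemma gives $\theta^i_k=O(\eps^{-1})$, and so $\Delta\theta^i_k=O(\eps)$. To improve the first bound, put
\[
\tilde\theta^i_k=\theta^i_k-\eps\sum_b(K_k^{-1}e_k)(b)\,\nabla\Phi_b(\theta^i_k).
\]
By \eqref{eq.e}, the increment of the correction cancels the first term of \eqref{eq.step} up to $O(\eps^2)$. Hence
\[
\Delta\tilde\theta^i_k=-\frac{\eta\eps}B\sum_\ell u^\ell\zeta^{i\ell}-\eta\lambda\eps^2\nabla\KL(\theta^i_k)+O(\eps^2).
\]
The first term is $O(\eps)$ and has conditional mean $O(\eps^2)$. By Burkholder's inequality, for $l\le NT$,
\[
\|\theta^i_l\one_{l\le\tau}\|_p\le C+C\eps^2\sum_{k<l}\|\theta^i_k\one_{k<\tau}\|_p,
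\]
and Gronwall's lemma concludes.
\end{proof}

\subsection{Averaging}

We write $A_k\approx A'_k$ if, for every $p$,
\[
\max_{l\le NT}\Big\|\one_{l\le\tau}\,\eps^2\sum_{k<l}(A_k-A'_k)\Big\|_p\le C_p\eps.
\]
Then $O(\eps)\approx0$. If $A_k=O(1)$ is $\mathcal F_{k+1}$-measurable, Burkholder's inequality gives $A_k\approx\E[A_k|\mathcal F_k]$.

An adapted sequence $h_k$ is \emph{slow} if $h_k=O(1)$ and $\Delta h_k=O(\eps)$. By Lemma~\ref{le.mom}, $\la\psi,\nu_k\ra$ is slow for $\psi\in\mathscr C$. So are smooth functions of $(K_k,V_k)$, and products of slow sequences. Call a family $(\psi_r)_{r\le t}$ \emph{regular} if $\psi_r$, $\partial_r\psi_r$ and $\partial_r^2\psi_r$ belong to $\mathscr C$ with bounds uniform in $r$. Everything in this subsection and the next remains true, for $k\le Nt$, when $\psi$ is replaced at step $k$ by $\psi_{k/N}$ for a regular family.

A \emph{fast variable} is a coordinate of $e_k$, or a sum $\eps\sum_i\Psi(\theta^i_k,Z^{i,1}_k,\dots,Z^{i,B}_k)$, where $\Psi$ is smooth with derivatives of polynomial growth and is centered for each $\theta$. Fast variables are $O(1)$. A \emph{fast polynomial} is a finite sum of terms $h_k\one_{a_k=a}$ times a product of at most three fast variables, with $h_k$ slow. We denote by $\mathrm{Odd}_k$ any fast polynomial whose terms have degree $1$ or $3$, and by $\mathrm{Even}_k$ any whose terms have degree $0$ or $2$.

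\begin{lemma}\label{le.av}
For $h_k$ slow, $h_k\,e_k(a)e_k(b)\approx h_k\,Q[\nu_k]_{ab}$. Moreover $\mathrm{Odd}_k\approx0$.
\end{lemma}

\begin{proof}
Let $j\le3$ and let $h_k$ be a slow tensor of order $j$. Summation by parts gives $h_k\cdot\Delta(e_k^{\otimes j})\approx0$. Given $\mathcal F_k$ and $a_k=a$, the first three moments of $\bar\xi$ are $0$, $(V_k)_a/B$ and $O(\eps)$. So \eqref{eq.e} gives
\[
\E[e_{k+1}^{\otimes j}|\mathcal F_k]=T_je_k^{\otimes j}+\Upsilon_j+O(\eps),
\]
where $\Upsilon_1=0$, $\Upsilon_2=\frac{\eta^2}{nB}K_k\diag(V_k)K_k$, and $\Upsilon_3$ is linear in $e_k$ with slow coefficients. Hence $h_k\cdot(I-T_j)e_k^{\otimes j}\approx h_k\cdot\Upsilon_j$. The operator $(I-T_j)^{-1}$ is slow by Lemma~\ref{le.frozen}, so we may apply its transpose to $h_k$ and obtain
\[
h_k\cdot e_k^{\otimes j}\approx h_k\cdot(I-T_j)^{-1}\Upsilon_j .
\]
For $j=2$ this is the first claim, by \eqref{eq.Q2}. For $j=1$ the right side is zero. For $j=3$ it is $\approx0$ by the case $j=1$.

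Given $\mathcal F_k$, the fast sums have mean zero, slow second moments and third moments $O(\eps)$, and they are independent of $a_k$. So $\E[\mathrm{Odd}_k|\mathcal F_k]$ is, up to $O(\eps)$, a polynomial in $e_k$ with slow coefficients and terms of degree $1$ and $3$. This proves the second claim.
\end{proof}

\subsection{The pre-limit equation}

Let $\psi\in\mathscr C$. We expand $\psi(\theta^i_{k+1})$ to third order, with remainder $O(\eps^4)$, and average over $i$. After the factors $u^\ell$ are taken out, each average over $i$ is the sum of its conditional mean, which is slow, and of $\eps$ times a fast variable. With $a=a_k$, this gives
\begin{equation}\label{eq.taylor}
\Delta\la\psi,\nu_k\ra=-\eta\eps u\la X_a\psi,\nu_k\ra+\eps^2\big(\la\mathcal A_k\psi,\nu_k\ra+M_k(\psi)\big)+\eps^3\mathrm{Odd}_k+O(\eps^4),
\end{equation}
where
\begin{align*}
\mathcal A_k\psi&=-\eta\nabla U_a\cdot\nabla\psi+\frac{\eta^2}2\Big(u^2\nabla\Phi_a^{\otimes2}+\frac1{B^2}\sum_\ell(u^\ell)^2\Sigma_a\Big):\nabla^2\psi,\\
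M_k(\psi)&=-\frac\eta B\sum_\ell\Big(u^\ell\Xi^\ell(\psi)-\frac12\la\nabla v_a\cdot\nabla\psi,\nu_k\ra\Big).
\end{align*}
The coefficient of $\eps^2$ is of type $\mathrm{Even}_k$, and $\E[M_k(\psi)|\mathcal F_k,a_k]=0$ by \eqref{eq.step}. The terms of order $\eps^3$ have three sources. The fluctuation of the quadratic term is a sum of products $u^\ell u^{\ell'}$ times a fast variable. The cross term between the steps of orders $\eps$ and $\eps^2$ is linear in the $u^\ell$. The cubic term is cubic in the $u^\ell$. All three have odd degree.

We now remove the term of order $\eps$. Define
\[
Y_k(\psi)=\eps^{-1}\la\psi,\nu_k\ra-\beta_k(\psi)\cdot e_k,\qquad\psi^\circ=\psi-\beta_k(\psi)\cdot\Phi.
\]
The function $\psi^\circ$ is held fixed during step $k$. With $X=(X_b)_b$, it satisfies $\la X\psi^\circ,\nu_k\ra=0$. Hence $K_{k+1}\Delta\beta_k(\psi)=\la X\psi^\circ,\nu_{k+1}\ra=\Delta\la X\psi^\circ,\nu_k\ra$, and
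\begin{equation}\label{eq.exact}
\Delta Y_k(\psi)=\eps^{-1}\Delta\la\psi^\circ,\nu_k\ra-K_{k+1}^{-1}e_{k+1}\cdot\Delta\la X\psi^\circ,\nu_k\ra.
\end{equation}
Because $K^{-1}$ was modified, this can fail on $\{k<\tau\}$ when an entry of $(K,V)$ changes by more than $\delta$ in one step. That event has probability at most $C_p\eps^p$ for all $p$, so \eqref{eq.exact} always holds up to $O(\eps^3)$.

By \eqref{eq.e}, $K_{k+1}^{-1}e_{k+1}=\alpha_k+O(\eps)$, where $\alpha_k=K_k^{-1}e_k-\eta u\one_a$ has degree one. We apply \eqref{eq.taylor} to $\psi^\circ$, for which its first term vanishes, and to $X_b\psi^\circ$, for which it reads
\[
\Delta\la X_b\psi^\circ,\nu_k\ra=-\eta\eps u\la X_aX_b\psi^\circ,\nu_k\ra+\eps^2\mathrm{Even}_k+O(\eps^3).
\]
Substituting in \eqref{eq.exact} gives the pre-limit equation
\begin{equation}\label{eq.pre}
\Delta Y_k(\psi)=\eps\la L^N_k\psi^\circ,\nu_k\ra+\eps M_k(\psi^\circ)+\eps^2\mathrm{Odd}_k+O(\eps^2)\sum_b|\la X_aX_b\psi^\circ,\nu_k\ra|+O(\eps^3),
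\end{equation}
where $L^N_k=\mathcal A_k+\eta u\sum_b\alpha_k(b)X_aX_b$.

\begin{lemma}\label{le.gen}
We can write $L^N_k=\sum_jq_{j,k}D_j$ and $L[\mu]=\sum_jq_j[\mu]D_j$, where each $q_{j,k}$ is of type $\mathrm{Even}_k$, each $q_j$ is a smooth function of $(K,V)$, and $q_{j,k}h_k\approx q_j[\nu_k]h_k$ for all slow $h_k$. The coefficient $q_j$ of $\nabla U_a\cdot\nabla$ is the constant $-\eta/n$.
\end{lemma}

\begin{proof}
Take conditional expectations and apply Lemma~\ref{le.av}. The factor $\one_{a_k=a}$ becomes $1/n$, while $u^2$ becomes $R_{aa}$ and $(u^\ell)^2$ becomes $Q_{aa}+V_a$. The product $u\,\alpha_k(b)$ becomes $(K^{-1}Q-\eta R)_{ba}$. By \eqref{eq.Q} we have $K^{-1}Q+QK^{-1}=\eta R$, so this equals $-(QK^{-1})_{ba}$. The averaged operator is therefore
\[
-\eta\nabla U\cdot\nabla+\frac12\Gamma:\nabla^2+\frac{\eta^2}{2n}\sum_aR_{aa}\nabla\Phi_a^{\otimes2}:\nabla^2-\frac\eta n\sum_{a,b}(QK^{-1})_{ba}X_aX_b .
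\]
Now $X_aX_b\psi=\nabla\Phi_a\cdot\nabla^2\psi\,\nabla\Phi_b+\nabla\psi\cdot\nabla^2\Phi_b\nabla\Phi_a$, and the symmetric part of $QK^{-1}$ is $\eta R/2$. The second-order parts of the last two sums cancel, and what remains is \eqref{eq.L}.
\end{proof}

\subsection{Convergence to the limit equation and end of the proof}

By \eqref{eq.pre}, $\Delta Y_k(\psi)=O(\eps)$. Also $\eps Y_k(\psi)=\la\psi,\nu_k\ra+O(\eps)$. For a regular family this gives, on $\{l\le\tau\}$,
\begin{equation}\label{eq.tel}
Y_l(\psi_{l/N})-Y_0(\psi_0)=\sum_{k<l}\Big[(\Delta Y_k)(\psi_{k/N})+\eps^2Y_k(\partial_r\psi_{k/N})+O(\eps^3)\Big].
\end{equation}
Fix $\psi\in\mathscr C$ and $l\le NT$, and take $\psi_r=P_{r,l/N}\psi$. The coefficients of $L_r$ are $\mathcal C^1$ in $r$ by \eqref{eq.limit}. So this family is regular, uniformly in $l$, by (F2) and (F3). We have $\la\psi_0,\nu_0\ra=\la\psi,\bar\mu_{l/N}\ra$ up to an error of order $\eps$ in every $L^p$. Multiply \eqref{eq.tel} by $\eps$, and use \eqref{eq.pre}, Lemma~\ref{le.gen} and $M_k(\psi^\circ)\approx0$. On $\{l\le\tau\}$, up to an error of order $\eps$ in every $L^p$,
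\begin{equation}\label{eq.gron}
\la\psi,\nu_l-\bar\mu_{l/N}\ra=\eps^2\sum_{k<l}\Big[\big\la(L[\nu_k]-L_{k/N})\psi_{k/N},\nu_k\big\ra-\beta_k(\psi_{k/N})\cdot\la L[\nu_k]\Phi,\nu_k\ra\Big].
\end{equation}
Before $\tau$ we have $|q_j[\nu_k]-q_j[\bar\mu_{k/N}]|\le Cd_k$. The functions $D_j\Phi_a$ are odd and $\bar\mu_{k/N}$ is $S$-invariant, so $|\la L[\nu_k]\Phi,\nu_k\ra|\le Cd_k$. The bracket in \eqref{eq.gron} is thus $O(1)\,d_k$.

If $\psi\in\mathscr G$, the derivatives of $\psi_r$ grow at most quadratically, by (F2). Only the $D_j$ with bounded coefficients occur in $L[\nu_k]-L_{k/N}$, and the second moment of $\nu_k$ is bounded before $\tau$. In this case the bracket is at most $Cd_k$ with $C$ deterministic. Hence
\[
\|d_l\one_{l\le\tau}\|_p\le C_p\eps+C\eps^2\sum_{k<l}\|d_k\one_{k\le\tau}\|_p,
\]
and $\|d_l\one_{l\le\tau}\|_p\le C_p\eps$. Returning to \eqref{eq.gron}, we get $\|\la\psi,\nu_l-\bar\mu_{l/N}\ra\one_{l\le\tau}\|_p\le C_p\eps$ for every $\psi\in\mathscr C$.

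It remains to remove $\tau$. By Lemma~\ref{le.mom}, $\|e_l\one_{l\le\tau}\|_p\le C_p$. Markov's inequality gives $\PP(\tau=l)\le C_p\eps^{p/2}$, so $\PP(\tau\le NT)$ decays faster than any power of $N$. Without stopping, the boundedness of $s$ gives $|e_k|+|u^\ell|\le C\sqrt N$, and then $\|\theta^i_k\|_p\le C_pN$. So $\{\tau\le NT\}$ contributes negligibly to all the moments. Since $t\mapsto\la\psi,\bar\mu_t\ra$ is Lipschitz on $[0,T]$, the two bounds of the theorem follow. Uniform convergence follows from a union bound over $l$.\qed

\section{Proof of Theorem~\ref{th.pred}}\label{app.pred}

\subsection{The backward equation}

Equation \eqref{eq.back} is equivalent to
\begin{equation}\label{eq.volt}
\psi_r=P_{r,t}\Phi_x-\int_r^t\omega_{r'}\cdot P_{r,r'}L_{r'}\Phi\,\di r',\qquad\omega_r=\beta[\bar\mu_r](\psi_r).
\end{equation}
Inserting the first relation in the second gives a linear Volterra equation for $\omega$ with continuous kernel, which has a unique continuous solution. The resulting $\psi_r$ is odd and $\mathcal C^1$ in $r$. Hence $\omega$ is $\mathcal C^1$, and $(\psi_r)$ is regular by \eqref{eq.back}.

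The function $\chi_r=\psi_r-\omega_r\cdot\Phi$ satisfies
\begin{equation}\label{eq.chi}
(\partial_r+L_r)\chi_r=-\dot\omega_r\cdot\Phi,\qquad\la X\chi_r,\bar\mu_r\ra=0.
\end{equation}
Let $\mathscr M$ be the martingale part of $\bar\theta$. By It\^o's formula,
\[
\Phi_x(\bar\theta_t)-\omega_t\cdot\Phi(\bar\theta_t)+\int_0^t\dot\omega_r\cdot\Phi(\bar\theta_r)\,\di r=\chi_0(\bar\theta_0)+\int_0^t\nabla\chi_r(\bar\theta_r)\cdot\di\mathscr M_r .
\]
As $x$ varies, the left side has the same covariance as \eqref{eq.G}. With primes referring to a second input $x'$, we obtain $\E\,G_t(x)=\omega_0\cdot y$ and
\begin{equation}\label{eq.cov}
\Cov(G_t(x),G_t(x'))=\la\chi_0\chi'_0,\mu_0\ra+\int_0^t\la\nabla\chi_r\cdot\bar\Gamma_r\nabla\chi'_r,\bar\mu_r\ra\,\di r.
\end{equation}
This proves \eqref{eq.var}.

\subsection{The slow part of the predictive mean}

By definition,
\begin{equation}\label{eq.split}
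\bar f_k(x)=Y_k(\Phi_x)+\beta_k(\Phi_x)\cdot e_k .
\end{equation}
Let $\psi$ be odd. By Theorem~\ref{th.lln}, $\la\psi,\nu_k\ra=O(\eps)$. So $Y_k(\psi)=O(1)$, and $Y_k(\psi)$ is slow. As the $D_j$ preserve parity, the fourth term of \eqref{eq.pre} is now $O(\eps^3)$. Next,
\[
\eps^{-1}\la L^N_k\psi^\circ,\nu_k\ra=\sum_jq_{j,k}\big(Y_k(D_j\psi^\circ)+\beta_k(D_j\psi^\circ)\cdot e_k\big).
\]
The factors $Y_k(D_j\psi^\circ)$ are slow, and the terms containing $\beta_k\cdot e_k$ are of type $\mathrm{Odd}_k$. By Lemmas~\ref{le.av} and~\ref{le.gen},
\[
\eps^{-2}\Delta Y_k(\psi)\approx Y_k(L[\nu_k]\psi^\circ)+\eps^{-1}M_k(\psi^\circ)\approx Y_k(L_{k/N}\Pi_{k/N}\psi)+\eps^{-1}M_k(\Pi_{k/N}\psi).
\]
For the second relation, note that $q_j[\nu_k]$ and $\beta_k(\psi)$ are within $O(\eps)$ of their limits. So the first terms differ by $O(\eps)$, and the second terms by a martingale increment which is $O(1)$.

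We apply this in \eqref{eq.tel} to the solution of \eqref{eq.back}. The drift cancels the time derivative. Also $Y_0(\psi_0)=\eps\sum_i\chi_0(\theta^i_0)+\omega_0\cdot y+O(\eps)$. Therefore
\begin{equation}\label{eq.mart}
Y_l(\Phi_x)=\omega_0\cdot y+\eps\sum_{i=1}^N\chi_0(\theta^i_0)+\eps\sum_{k<l}M_k(\chi_{k/N})+O(\eps).
\end{equation}

We compute the conditional covariance of the increments. Let $\chi,\chi'$ be odd, and write $\xi=\xi^\ell$, $\Xi=\Xi^\ell(\chi)$ and $\Xi'=\Xi^\ell(\chi')$. Given $\mathcal F_k$ and $a_k=a$, these are normalized sums of independent centered terms. With all expectations conditional,
\[
\E[(u^\ell)^2\Xi\Xi']=\big(e_k(a)^2+(V_k)_a\big)\la\nabla\chi\cdot\Sigma_a\nabla\chi',\nu_k\ra+2\,\E[\xi\Xi]\,\E[\xi\Xi']+O(\eps).
\]
Moreover $\E[u^\ell\Xi]=\E[\xi\Xi]=\frac12\la\nabla v_a\cdot\nabla\chi,\nu_k\ra=O(\eps)$, because the integrand is odd. The $B$ terms of $M_k$ are conditionally independent. By Lemma~\ref{le.av} and Theorem~\ref{th.lln},
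\[
\E\big[M_k(\chi_{k/N})M_k(\chi'_{k/N})\,\big|\,\mathcal F_k\big]\approx\la\nabla\chi_{k/N}\cdot\bar\Gamma_{k/N}\nabla\chi'_{k/N},\bar\mu_{k/N}\ra .
\]
The two sums in \eqref{eq.mart} form one martingale array, in which the $\theta^i_0$ are revealed first. Its conditional covariance converges in probability to \eqref{eq.cov}, and the fourth moments of its increments sum to at most $C\eps^2$. The martingale central limit theorem \citep[Corollary 3.1]{hh} gives $Y_l(\Phi_x)\to G_t(x)$ in law, jointly in $x$.

\subsection{The fast part and end of the proof}

Fix an integer $J$. For $l-J\le k<l$ we may replace $K_k$ by $\bar K_t$ in \eqref{eq.e}. Given $\mathcal F_k$ and $a_k=a$, the variable $\bar\xi$ is a normalized sum of independent bounded centered terms. Its characteristic function at $z$ is thus $\exp(-z^2(\bar V_t)_a/2B)+O(\eps)$. By successive conditioning, the $J$ pairs $(a_k,\bar\xi)$ converge to those which drive \eqref{eq.chain}, and they are asymptotically independent of $Y_{l-J}(\Phi_x)=Y_l(\Phi_x)+O(\eps)$. By Lemma~\ref{le.frozen}, the contribution of $e_{l-J}$ to $e_l$ has $L^2$ norm at most $C\varrho^J$. Letting $N\to\infty$ and then $J\to\infty$, we find that $(Y_l(\Phi_x),e_l)$ converges to the independent pair $(G_t(x),\mathsf e_t)$. With \eqref{eq.split}, this gives the limit of $\bar f_l$.

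Given $\mathcal F_l$, the difference $f^N_{\bw}-\bar f_l$ is again a normalized sum of independent bounded centered terms. Its covariance $\la v_{x,x'},\nu_l\ra$ has a deterministic limit. This gives $\mathsf W_t$ and its independence.

Finally let $J\to\infty$ with $J/N\to0$. For odd $\psi$, \eqref{eq.pre} gives $\Delta Y_k(\psi)=\eps M_k(\psi^\circ)+O(\eps^2)$. So $Y_k(\Phi_x)-Y_l(\Phi_x)$ has $L^2$ norm at most $C\sqrt{J/N}$ over the window. Also $\E[\Delta e_k|\mathcal F_k]=-\frac\eta nK_ke_k+O(\eps)$. Summing over the window shows that the average of $e_k$ has $L^2$ norm at most $C(J^{-1/2}+\eps+J/N)$. The last claim follows from \eqref{eq.split}.\qed

\section{Proofs of Theorems~\ref{th.opt} and~\ref{th.ens}}\label{app.long}

We use the following facts about the coefficients at infinity. We have $\nabla_m\KL=m/\sigma_0^2$. The derivative $\partial_\rho\KL$ is equivalent to $d\rho/\sigma_0^2$ as $\rho\to+\infty$, and tends to $-d$ as $\rho\to-\infty$. By \eqref{eq.unif}, the rest of the drift of $L_t$ and the matrix $\bar\Gamma_t$ are bounded uniformly in $t$. Their $\rho$-components are at most $Cg'(\rho)\le Ce^\rho$ in absolute value, since a derivative of $\phi_a$ in $\rho$ produces a factor $g'$ or $g''\le g'$.

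\subsection{Proof of Theorem~\ref{th.opt}}

The function $U$ is even and coercive. Let $\theta_*$ be a minimizer. By \eqref{eq.elbo}, $\sup\mathrm E^N_{\rm lbo}\le-\min U$. Conversely, the vectors $\Phi(\theta)$ span $\R^n$ and $\Phi$ is odd, so $y=\sum_{j\le n}c_j\Phi(\vartheta_j)$ for some $c_j\ge0$ and $\vartheta_j$. Place $\lfloor c_j\sqrt N\rfloor$ neurons at $\vartheta_j$, and divide the others as evenly as possible between $\theta_*$ and $S\theta_*$. The residual is then of order $N^{-1/2}$, and the ELBO is at least $-\min U-CN^{-1/2}$.

The residual $e_{\lfloor Nt\rfloor}$ converges in law to $\mathsf e_t$ and has bounded moments, so $\E|e_{\lfloor Nt\rfloor}|^2\to\tr\bar Q_t$. Together with Theorem~\ref{th.lln} for $\psi=U$, this gives the formula for the gap. The lower bound follows from \eqref{eq.Qb}.

Assume \textbf{A5} and put $\tilde U=U-\min U$. Then $|\nabla U|^2\ge c\min(\tilde U,1)$. This holds near $\theta_*$ by nondegeneracy. It holds elsewhere because $\nabla U$ does not vanish and stays away from zero at infinity. As $\nabla^2U$ is bounded, \eqref{eq.unif} gives
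\[
L_te^{\tilde U}\le e^{\tilde U}\Big(-\eta|\nabla U|^2+\frac{C\eta^2}B(1+|\nabla U|^2)\Big).
\]
Since $e^z\min(z,1)\ge e^z-1$ for $z\ge0$, for $\eta/B$ small enough we get
\[
L_t(e^{\tilde U}-1)\le-c'\eta(e^{\tilde U}-1)+C\eta^2/B.
\]
By It\^o's formula and Fatou's lemma, $\la\tilde U,\bar\mu_t\ra\le\la e^{\tilde U}-1,\bar\mu_t\ra\le C(e^{-c'\eta t}+\eta/B)$. Finally $\tr\bar Q_t\le C\eta/B$. The labels appear in none of these bounds.\qed

\subsection{Proof of Theorem~\ref{th.ens}}

An input $x$ is determined if and only if $\Phi_x$ lies in the span of the $\Phi_a$. In that case $\psi_r=\Phi_x$ and $\chi_r=0$, so \eqref{eq.var} vanishes.

\medskip\noindent\textbf{Item 1: tightness.} Let $\Lambda=1+|\theta|^2+e^{-\rho}$. The behavior of the coefficients at infinity gives $L_t|\theta|^2\le C-c(|m|^2+\rho_+^2)$ and $L_te^{-\rho}\le C-ce^{-\rho}$. Hence $L_t\Lambda\le C-c\Lambda$ and $\sup_t\la\Lambda,\bar\mu_t\ra<\infty$. This holds for every $B$. Since $v_a>0$, it implies $\inf_t(\bar V_t)_a>0$. For $B<\infty$, Section~\ref{sec.wp} then shows that $\bar\Gamma_t$ is elliptic on each ball, uniformly in $t$.

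\medskip\noindent\textbf{Item 1: every ball keeps some mass.} Let $\mathcal O$ be an open ball of radius $\delta$. We claim that $\inf_{t\ge1}\bar\mu_t(\mathcal O)>0$. With probability at least $1/2$, $\bar\theta_{t-1}$ lies in a fixed compact set. Condition on such a value, and let $z_r$, $t-1\le r\le t$, be the segment from it to the center of $\mathcal O$. Put $b(r,\theta)=\delta^2-|\theta-z_r|^2$. Where $b>0$,
\[
(\partial_r+L_r)b^3\ge-Cb^2+cb(\delta^2-b)\ge-C'b^3,
\]
with constants independent of $t$. It\^o's formula for the $\mathcal C^2$ function $b_+^3$ gives $\E\,b_+(t,\bar\theta_t)^3\ge e^{-C'}\delta^6$. Since $b_+(t,\cdot)^3\le\delta^6\one_{\mathcal O}$, the claim follows. On shorter intervals, the same argument gives full support for all $t>0$.

Let $\mathbb B$ be the unit ball, and let $\mathscr V$ be a finite-dimensional normed space of odd analytic functions. No nonzero element of $\mathscr V$ has a gradient vanishing on all of $\mathbb B$. By compactness, there are finitely many balls in $\mathbb B$ such that each $\chi\in\mathscr V$ of norm one satisfies $|\nabla\chi|\ge c$ on one of them. Therefore
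\begin{equation}\label{eq.coer}
\la|\nabla\chi|^2\one_{\mathbb B},\bar\mu_t\ra\ge c\|\chi\|^2\qquad\text{for all }\chi\in\mathscr V,\ t\ge1.
\end{equation}
Taking for $\mathscr V$ the span of the $\Phi_a$ bounds $\bar K_t$ from below for $t\ge1$. On $[0,1]$ the bound follows from continuity.

\medskip\noindent\textbf{Item 1: conclusion.} Suppose that $x$ is not determined, and let $t\ge2$. By (F2), the moment bound and the bound on $\bar K_r^{-1}$, the data and kernel of the Volterra equation \eqref{eq.volt} on $[t-1,t]$ are bounded uniformly in $t$. Hence so are $\omega_r$ and the $\mathcal C^3(\mathbb B)$ norm of $\psi_r$. By \eqref{eq.back}, on $\mathbb B$,
\[
|\nabla\chi_r-\nabla(\Phi_x-\omega_r\cdot\Phi)|=|\nabla(\psi_r-\Phi_x)|\le C(t-r).
\]
The function $\Phi_x$ is at positive distance from the span of the $\Phi_a$. We apply \eqref{eq.coer} to the span of $\Phi_x$ and the $\Phi_a$. This gives $c,\delta'>0$, independent of $t$, such that $\la|\nabla\chi_r|^2\one_{\mathbb B},\bar\mu_r\ra\ge c$ for $r\in[t-\delta',t]$. By ellipticity on $\mathbb B$, the integral in \eqref{eq.var} is bounded below uniformly in $t$.

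\medskip\noindent\textbf{Item 2.} Now $\di\bar\theta_r/\di r=-\eta\nabla U(\bar\theta_r)$. By \textbf{A5} and coercivity, this flow converges to $\theta_*$ uniformly on the support of $\mu_0$. So there are $r_0,c>0$ such that $\nabla^2U(\bar\theta_r)\ge cI$ almost surely for $r\ge r_0$. Put $p_r=\nabla\chi_r(\bar\theta_r)$. By \eqref{eq.chi},
\[
\dot p_r=\eta\nabla^2U(\bar\theta_r)p_r-\sum_a\dot\omega_r(a)\nabla\Phi_a(\bar\theta_r),\qquad\E[p_r\cdot\nabla\Phi_a(\bar\theta_r)]=0.
\]
The term containing $\dot\omega_r$ therefore drops out of the energy balance, however degenerate $\bar K_r$ becomes:
\[
\frac{\di}{\di r}\E|p_r|^2=2\eta\,\E\big[p_r\cdot\nabla^2U(\bar\theta_r)p_r\big].
\]
As $\nabla^2U$ is bounded, $\E|p_0|^2\le Ce^{-2c\eta t}\,\E|p_t|^2$. Since $\Pi_t$ acts on gradients as an orthogonal projection, $\E|p_t|^2\le\sup|\nabla\Phi_x|^2$. The odd function $\chi_0$ has mean zero under $\mu_0$. By \eqref{eq.var} and the Poincar\'e inequality,
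\[
\Var G_t(x)=\la\chi_0^2,\mu_0\ra\le C\,\E|p_0|^2\le Ce^{-2c\eta t}.
\]
This completes the proof.\qed

\end{document}
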